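# The cost of approximating fixed points of strictly pseudocontractive nonself-mappings from noisy evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krasnoselski–Mann-type methods for a strictly pseudocontractive nonself-mapping $T$ with a fixed point rest on the identity $\mathrm{Fix}(P_CT)=\mathrm{Fix}(T)$. We show that the two fixed point problems have different complexities when each evaluation carries fresh unbiased noise of bounded variance. On a fixed convex body $C\subset\mathbb R^d$, $d\ge2$, an $\varepsilon$-fixed point of $P_CT$ can be found with $\varepsilon^{-2}$ evaluations, up to logarithmic factors. For $T$ itself, every randomized method needs at least order $\varepsilon^{-3+1/d}$ evaluations in the worst case. Up to logarithmic factors, this bound is optimal on strongly convex bodies, and the complexity on polytopes is $\varepsilon^{-4d/(d+1)}$. No convex body has a larger exponent, and the $\ell_q$ balls realize all exponents in between. We also find the complexity of every planar convex body, up to logarithmic factors. In infinite dimension, the exponents of the ball and the half-ball are $3$ and $4$.

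**Keywords:** Nonself-mapping; Strict pseudocontraction; Stochastic approximation; Oracle complexity; Lower bound

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given $k\in[0,1)$, a mapping $T:C\to H$ is *$k$-strictly pseudocontractive* when
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in C.$$
The case $k=0$ is that of nonexpansive mappings. Assuming $\mathrm{Fix}(T)\ne\emptyset$, we study the following problem: find $z\in C$ such that
$$\|z-Tz\|\le\varepsilon.\tag{1}$$

The values of $T$ may lie outside $C$, where $T$ cannot be evaluated. In 2008, Zhou [16] proved that $\mathrm{Fix}(P_CT)=\mathrm{Fix}(T)$. This suggests replacing (1) with a problem for a self-mapping: find $z\in C$ such that
$$\|z-P_CTz\|\le\varepsilon.\tag{2}$$

Kim and Majee [11] used such projected mappings for hierarchical fixed point and split mixed equilibrium problems. Chuasuk and Kaewcharoen [6] added inertia in order to obtain a faster method. Their algorithm is built from
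$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad T_n^i=(1-\gamma_n^i)I+\gamma_n^iP_C\bigl(\tau_n^iI+(1-\tau_n^i)T^i\bigr).$$
Their main theorem asserts weak convergence under exact evaluations, without a rate, and they propose robust equilibrium problems as a next step. With one mapping $T$, the identity at the upper level and trivial equilibrium data, their solution set is $\mathrm{Fix}(T)$. Hence a lower bound for (1) under noise limits every extension of their result to noisy data, whatever inertia or step size is used.

For self-mappings, the effect of unbiased noise is well understood. Bravo and Cominetti [3] analyzed stochastic Krasnoselski–Mann iterations. Allen-Zhu [1] introduced recursive regularization for making the gradient of a convex function small, and Foster et al. [8] showed that the complexity of that task is $\varepsilon^{-2}$ up to logarithmic factors. Chen and Luo [5] obtained the same order for convex–concave problems by an argument for monotone operators. Shehu [14] observed that their result gives the complexity $\varepsilon^{-2}$, up to logarithmic factors, for nonexpansive mappings of a Hilbert space. For nonself-mappings, the standard analysis of the projected iteration gives $O(\varepsilon^{-4})$ (see Sect. 5). We know of no earlier result that narrows the gap between the exponents $2$ and $4$.

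In this paper we find the possible exponents for problem (1) on a fixed convex body in $\mathbb R^d$, $d\ge2$, under the noise model of Assumption 3.1. They fill the interval
$$\Bigl[\,3-\frac1d,\ \ 4-\frac4{d+1}\,\Bigr].$$
Strongly convex bodies attain the left end, and polytopes attain the right end. For example, the exponent is $5/2$ on a disc and $8/3$ on a square. Both the noise and the nonself character of $T$ are needed for this effect (Remark 1).

The proofs use several known tools. The change of measure in Theorem 3.2 is the usual one for bandit problems [2, 12]. The upper bound uses shallow cuts [9, 13], recursive regularization [1, 5, 8] and Browder's approximating curve [4]. The new ingredients are a family of mappings that hide a fixed point among boundary points with nearly equal normals, and a matching search along the boundary.

## 2 Preliminaries

A *convex body* in $\mathbb R^d$ is a compact convex set with nonempty interior. We write $D=\operatorname{diam}C$, $B(x,r)$ for a closed ball, $B=B(0,1)$, and
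$$N_C(x)=\{\nu:\langle\nu,y-x\rangle\le0\text{ for all }y\in C\}.$$
A *unit normal* at $x$ is a unit vector in $N_C(x)$.

If $T$ is nonexpansive and $F=I-T$, then expanding the square gives
$$\|Fx-Fy\|^2\le2\langle Fx-Fy,x-y\rangle.\tag{3}$$
In particular, $F$ is monotone and $2$-Lipschitz.

**Definition 2.1** The *flatness function* of a convex body $C$ is
$$s(\theta)=\sup\bigl\{\|x-y\|:\ x,y\in C,\ \langle\nu,x-y\rangle\le\theta\|x-y\|\text{ for some unit normal }\nu\text{ at }x\bigr\},\qquad\theta>0.$$

This function is nondecreasing and at most $D$. It is positive when $d\ge2$. Indeed, by compactness of the sphere, some two distinct boundary points $x,y$ have unit normals with $\|\nu_x-\nu_y\|\le\theta$. Then $\langle\nu_x,x-y\rangle\le\langle\nu_x-\nu_y,x-y\rangle\le\theta\|x-y\|$.

**Lemma 2.2** ([16]) *If $T:C\to H$ is $k$-strictly pseudocontractive, then $kI+(1-k)T$ is nonexpansive. If also $\mathrm{Fix}(T)\neq\emptyset$, then $\mathrm{Fix}(P_CT)=\mathrm{Fix}(T)$.*

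**Lemma 2.3** ([10]) *For every convex body $L\subset\mathbb R^d$ there is an invertible affine mapping $\psi$ with $\psi(B)\subset L\subset\psi(dB)$.*

**Lemma 2.4** (Pinsker's inequality, see [15]) *For probability measures $\mathbb P,\mathbb Q$ and any event $E$,*
$$|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

## 3 Complexity analysis

A *method with $n$ evaluations* knows $C$, $k$, $\varepsilon$ and a noise level $\sigma>0$. It chooses $x_1,\dots,x_n\in C$ and then an output $z\in C$. Each choice is a measurable function of the earlier answers and of an independent random seed. Computation is unrestricted.

**Assumption 3.1** The answer at $x_j$ is $Tx_j+\zeta_j$. Conditionally on the seed and the earlier answers, $\zeta_j$ has mean zero and $\|\zeta_j\|^2$ has mean at most $\sigma^2$.

Let $n_C(\varepsilon)$ be the least $n$ for which some method achieves (1) with probability at least $3/4$, for every $k$-strictly pseudocontractive $T:C\to H$ with a fixed point and every noise satisfying Assumption 3.1.

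The letters $c,K$ and the symbol $O$ denote positive constants that may depend on $C$ (hence on $d$), $k$ and $\sigma$. So may the threshold in the phrase "for small $\varepsilon$".

It suffices to treat nonexpansive mappings. They belong to the class for every $k$, so lower bounds carry over. For upper bounds we pass to $kI+(1-k)T$, which multiplies both the residual and the noise by $1-k$. From now on $T$ is nonexpansive, $F=I-T$, and $p$ is a fixed point of $T$. In Sects. 3 and 4, $C$ is a convex body in $\mathbb R^d$ with $d\ge2$.

We begin with the lower bound.

**Theorem 3.2** *Let $\varepsilon>0$, $0<\theta\le1/2$ and $M\ge2$, and let $e$ be a unit vector. Suppose that $p_1,\dots,p_M\in\partial C$ have unit normals $\nu_1,\dots,\nu_M$ and that*
$$\|\nu_i-e\|\le\theta,\qquad\|p_i-p_j\|\ge12\varepsilon/\theta\quad(i\ne j).$$
*Then*
$$n_C(\varepsilon)\ge\frac{\sigma^2}{320\,d\,\varepsilon^2}\min\{\theta^{-2},M\}.$$
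*The bound holds already for firmly nonexpansive mappings and independent Gaussian noise.*

*Proof* First we construct the mappings. Put $a=4\varepsilon$ and
$$Z_i=\operatorname{conv}\bigl(\{0\}\cup B(-a\nu_i,a\theta)\bigr),\qquad F_ix=P_{Z_i}(x-p_i),\qquad T_i=I-F_i.$$
Since $F_i$ is firmly nonexpansive, so is $T_i$. Since $0\in Z_i$, we have $T_ip_i=p_i$. The inclusion $Z_i\subset B(-ae,a)$ gives
$$\|F_ix+ae\|\le a\quad\text{for all }x\in C.\tag{4}$$

Let $U_i$ be the open ball of radius $a/\theta$ centered at $p_i-a\nu_i$. The centers are at least $3a/\theta-2a\theta\ge2a/\theta$ apart, so these balls are disjoint.

Take $x\in C\setminus U_i$, and put $v=x-p_i+a\nu_i$ and $u=v/\|v\|$. From $\|v\|\ge a/\theta$ and $\langle x-p_i,\nu_i\rangle\le0$ we get $\langle u,\nu_i\rangle\le\theta$. The point $y=-a\nu_i+a\theta u$ maximizes $\langle u,\cdot\rangle$ on $B(-a\nu_i,a\theta)$, and
$$\langle u,y\rangle=a(\theta-\langle u,\nu_i\rangle)\ge0.$$
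Thus $y$ maximizes $\langle u,\cdot\rangle$ on $Z_i$. The vector $x-p_i-y=(\|v\|-a\theta)u$ is a nonnegative multiple of $u$, so $F_ix=y$. Consequently
$$\|F_ix+ae\|\le2a\theta,\qquad\|F_ix\|\ge a(1-\theta)>\varepsilon\qquad\text{for }x\in C\setminus U_i.\tag{5}$$

Next, fix a successful method with $n$ evaluations, and let the $\zeta_j$ be independent centered Gaussian vectors with covariance $(\sigma^2/d)I$. Let $\mathbb P_i$ be the law of the seed and the answers for $T_i$. Let $\mathbb P_0$ be their law for the translation $x\mapsto x+ae$, which serves only as a reference. Let $m_i$ be the number of queries in $U_i$. The chain rule for the divergence, together with (4) and (5), gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac d{2\sigma^2}\,\mathbb E_0\sum_{j=1}^n\|F_ix_j+ae\|^2\le\frac{da^2}{2\sigma^2}\bigl(4\theta^2n+\mathbb E_0m_i\bigr).$$

By (5), success requires $\mathbb P_i(z\in U_i)\ge3/4$. By disjointness, $\sum_im_i\le n$ and $\sum_i\mathbb P_0(z\in U_i)\le1$. We apply Lemma 2.4, average over $i$, and use the concavity of the square root:
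$$\frac34\le\frac1M+\Bigl(\frac{4d\varepsilon^2n}{\sigma^2}\Bigl(4\theta^2+\frac1M\Bigr)\Bigr)^{1/2}.$$
Since $M\ge2$, the square root is at least $1/4$. The conclusion follows from $4\theta^2+1/M\le5\max\{\theta^2,1/M\}$. □

The two terms in the minimum reflect two ways of finding $p_i$. A method may measure the weak signal of size $\varepsilon\theta$ in (5), or it may visit the balls $U_i$ one by one. Our upper bound combines the two. It needs three lemmas.

**Lemma 3.3** *Let $L_0\subset\mathbb R^d$ be a known convex body containing an unknown point $b$, and let $\eta>0$ and $\Lambda\ge2$ be given. Suppose that a call at any $x\in L_0$ returns a vector $g$ with*
$$\langle g,x-b\rangle\ge-\eta,\qquad\|g\|\operatorname{diam}L_0\le\Lambda\eta.$$
*Then $O(\log\Lambda)$ calls, with a constant depending only on $d$, suffice to find a convex body $L$ and an invertible affine mapping $\psi$ such that:*

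(i) *$b\in L\subset L_0$ and $\psi(B)\subset L\subset\psi(dB)$;*

(ii) *at each point $v$ of $V=\{\psi(\pm e_j/4):1\le j\le d\}$, where $(e_j)$ is the standard basis, a call has returned a vector $g_v$ with $\langle g_v,v-x\rangle\le16d\eta$ for all $x\in L$.*

*Proof* Start from $L=L_0$. In each round, take $\psi(\xi)=o+W\xi$ from Lemma 2.3 and make a call at each $v\in V$. If $\|W^{\mathsf T}g_v\|\le8\eta$ for all $v$, then (ii) holds and we stop. Otherwise choose $v$ such that $w=W^{\mathsf T}g_v$ has norm greater than $8\eta$, and replace $L$ with
$$\{y\in L:\langle g_v,y-v\rangle\le2\eta\}.$$

Every remaining point $\psi(\xi)$ satisfies $\langle w,\xi\rangle\le\|w\|/4+2\eta<\|w\|/2$. Hence the image under $\psi$ of $B(3w/(4\|w\|),1/4)$ is removed. This is at least the fraction $(4d)^{-d}$ of the volume of $L$.

By the two hypotheses, no point of $b+\Lambda^{-1}(L_0-b)$ is ever removed. Thus $b\in L$ and $\operatorname{vol}L\ge\Lambda^{-d}\operatorname{vol}L_0$ at all times. There are therefore at most $d(4d)^d\log\Lambda$ cuts. □

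An *$\omega$-estimate* at $x\in C$ is any vector within distance $\omega$ of $Fx$. We describe the method in terms of estimates, and count noisy evaluations at the end.

**Lemma 3.4** *For small $\tau>0$, one can find $\bar x\in C$ and $\nu\in N_C(\bar x)$ with*
$$\|F\bar x+\nu\|\le\tau\tag{6}$$
*from $O(\log^2(1/\tau))$ $\omega$-estimates, where $\omega\ge c\tau/\log(1/\tau)$.*

*Proof* The mapping $A=I-TP_C$ is monotone and $2$-Lipschitz on $\mathbb R^d$, and $Ap=0$. An $\omega$-estimate at $P_Cx$ gives $Ax$ to within $\omega$. Let $r_j=2^{-j}D$, let $J\ge1$ be the least integer with $r_J\le\tau/4$, and put
$$\lambda_j=\frac{\tau}{8Jr_j},\qquad\omega=\frac{\tau}{16J\sqrt{17d}}.$$
Since $r_{J-1}>\tau/4$, we have $\sum_{j<J}\lambda_j\le1$.

We construct points $z_0,\dots,z_J$, starting from any $z_0\in C$. Write
$$A_jx=Ax+\sum_{i<j}\lambda_i(x-z_i).$$
For $j\ge1$ the contraction principle shows that $A_j$ has a unique zero $y_j$. Put $y_0=p$. We shall ensure that $\|z_j-y_j\|\le r_j$, which holds for $j=0$.

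Suppose it holds for some $j<J$. Since $A_jy_{j+1}=-\lambda_j(y_{j+1}-z_j)$, the monotonicity of $A_j$ gives $\langle y_{j+1}-z_j,y_{j+1}-y_j\rangle\le0$. Hence
$$\|y_{j+1}-z_j\|^2+\|y_{j+1}-y_j\|^2\le r_j^2.\tag{7}$$
Let $x\in L_0:=B(z_j,r_j)$, let $g$ be within $\omega$ of $A_{j+1}x$, and put $\eta=\omega^2/(2\lambda_j)$. Then
$$\langle g,x-y_{j+1}\rangle\ge\lambda_j\|x-y_{j+1}\|^2-\omega\|x-y_{j+1}\|\ge\frac{\lambda_j}2\|x-y_{j+1}\|^2-\eta.\tag{8}$$
Also $\|g\|\le6D+\omega$ and $\eta\ge\omega^2/2$. So, for small $\tau$, Lemma 3.3 applies with $b=y_{j+1}$ and $\Lambda=\tau^{-3}$. Let $z_{j+1}$ be any point of the resulting set $V$. By (8) and Lemma 3.3(ii),
$$\|z_{j+1}-y_{j+1}\|^2\le\frac{34d\eta}{\lambda_j}=\frac{17d\omega^2}{\lambda_j^2}=r_{j+1}^2.$$
This completes the induction. Each of the $J$ stages uses $O(\log(1/\tau))$ estimates.

By (7), $\|y_J-z_i\|\le r_i+r_{i+1}+\dots\le2r_i$ for $i<J$. Therefore
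$$\|Az_J\|\le\|Ay_J\|+2r_J\le\sum_{i<J}2\lambda_ir_i+2r_J\le\tau.$$
Take $\bar x=P_Cz_J$ and $\nu=z_J-\bar x$. Then $\nu\in N_C(\bar x)$ and $Az_J=F\bar x+\nu$. □

*Remark 1* Since $\bar x=P_C(\bar x+\nu)$, inequality (6) implies $\|\bar x-P_CT\bar x\|\le\tau$. By the count at the end of the proof of Theorem 3.6, problem (2) thus costs $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ noisy evaluations. With exact evaluations, problem (1) costs only $O(\log(1/\varepsilon))$: apply Lemma 3.3 with $L_0=C$, $b=p$, $g=Fx$ and $\eta=\varepsilon^2/(32d)$, and use (3).

The next lemma confines the search to the boundary, even when all fixed points are interior. This saves one dimension.

**Lemma 3.5** *If (6) holds with $\tau>0$, $\bar x\in\partial C$ and $\nu\in N_C(\bar x)$, then some $b\in\partial C$ satisfies $\|Fb\|\le\tau$.*

*Proof* For $0<\beta\le1$, the contraction principle gives a unique solution of
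$$x_\beta=P_C\bigl(\beta\bar x+(1-\beta)Tx_\beta\bigr).$$
It depends continuously on $\beta$, and $x_1=\bar x$. The vector $\beta(\bar x-x_\beta)-(1-\beta)Fx_\beta$ lies in $N_C(x_\beta)$. Testing it against $p$ gives
$$(1-\beta)\langle Fx_\beta,x_\beta-p\rangle\le\beta D^2.$$
By (3), $Fx_\beta\to0$ as $\beta\to0$.

If $x_\beta$ is interior to $C$, then $\beta<1$, $x_\beta\ne\bar x$, and $Fx_\beta$ is a positive multiple of $\bar x-x_\beta$. In this case
$$\|Fx_\beta\|\,\|\bar x-x_\beta\|=\langle Fx_\beta,\bar x-x_\beta\rangle\le\langle F\bar x+\nu,\bar x-x_\beta\rangle\le\tau\|\bar x-x_\beta\|,$$
so $\|Fx_\beta\|\le\tau$.

Suppose that $\|Fb\|>\tau$ for all $b\in\partial C$. Then
$$\{\beta:x_\beta\in\operatorname{int}C\}=\{\beta:\|Fx_\beta\|\le\tau\}.$$
This set is nonempty, open and closed in $(0,1]$, but it does not contain $1$. This is a contradiction. □

---

**Algorithm 1** Boundary search

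**Initialization.** Choose $\theta\in[\varepsilon,1]$. Put $\tau=\varepsilon\theta/8$, $s=s(\theta)$, $\eta=4\tau s$ and
$$t=\min\Bigl\{\frac12,\frac{\varepsilon^2}{1088\,d\eta}\Bigr\}.$$

**Step 1.** Find $\bar x$ and $\nu$ by Lemma 3.4. If $\|\nu\|\le\varepsilon/2$, return $\bar x$.

**Step 2.** Run the procedure of Lemma 3.3 on $L_0=C\cap B(\bar x,s)$, answering its calls with $\tau$-estimates. Obtain $L$, $\psi$ and $V$.

**Step 3.** Put $L'=\psi^{-1}(L)$ and
$$X=\Bigl\{\psi(\xi):\ \xi\in L'\cap\tfrac t{2d}\mathbb Z^d,\ \operatorname{dist}(\xi,\partial L')\le(d+1)t\Bigr\}.$$
Take an $(\varepsilon/4)$-estimate at each point of $X$. Return a point whose estimate has the least norm.

---

**Theorem 3.6** *For small $\varepsilon$ and every $\theta\in[\varepsilon,1]$,*
$$n_C(\varepsilon)\le\frac K{\varepsilon^2}\Bigl[\theta^{-2}+\Bigl(\frac{\theta s(\theta)}\varepsilon\Bigr)^{d-1}\Bigr]\log^5\frac1\varepsilon.$$

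*Proof* First we show that Algorithm 1 solves (1). If it stops in Step 1, then $\|F\bar x\|\le\varepsilon/2+\tau\le\varepsilon$. Otherwise $\bar x\in\partial C$, and Lemma 3.5 gives $b\in\partial C$ with $\|Fb\|\le\tau$. By monotonicity,
$$\langle\nu,\bar x-b\rangle\le\langle F\bar x+\nu-Fb,\bar x-b\rangle\le2\tau\|\bar x-b\|\le\theta\|\nu\|\,\|\bar x-b\|.$$
Definition 2.1 now gives $\|\bar x-b\|\le s$, that is, $b\in L_0$.

Put $\tilde Fx=Fx-Fb$. A $\tau$-estimate $g$ at $x\in L_0$ is within $2\tau$ of $\tilde Fx$, and $\operatorname{diam}L_0\le2s$. Thus $\langle g,x-b\rangle\ge-\eta$ and $\|g\|\le4s+2\tau$. So Lemma 3.3 applies in Step 2, with $\Lambda=2+2D/\tau$. For $x\in L$ and $v\in V$ we obtain
$$\langle\tilde Fx,v-x\rangle\le\langle\tilde Fv,v-x\rangle\le\langle g_v,v-x\rangle+\eta\le17d\eta.$$
Taking convex combinations, we have $\langle\tilde Fx,y-x\rangle\le17d\eta$ for all $y\in\operatorname{conv}V$. Apply this at $x=(1-t)b+ty$. By (3),
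$$\|\tilde Fx\|^2\le2\langle\tilde Fx,x-b\rangle=\frac{2t}{1-t}\langle\tilde Fx,y-x\rangle\le68d\eta t\le\frac{\varepsilon^2}{16}.$$
Hence $\|Fx\|\le\varepsilon/2$ on the whole set $Y=(1-t)b+t\operatorname{conv}V\subset L$.

The set $\psi^{-1}(Y)$ contains a closed ball of radius $t/(4\sqrt d)$, and therefore a point of $\frac t{2d}\mathbb Z^d$. It also lies within $(d+1)t$ of $\psi^{-1}(b)$. The latter point belongs to $\partial L'$, because $b\in L\subset C$ and $b\in\partial C$. Thus $X$ meets $Y$, and the output has residual at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$.

Next we bound $|X|$. Put $\rho=(d+2)t$. The lattice cubes of side $t/(2d)$ centered at the points of $\psi^{-1}(X)$ lie within $\rho$ of $\partial L'$. Since $B\subset L'$, they lie in $(1+\rho)L'$, and if $\rho<1$ they avoid the interior of $(1-\rho)L'$. Since $L'\subset dB$, their total volume is $O(t)$. Therefore
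$$|X|\le Kt^{1-d}\le K\Bigl[1+\Bigl(\frac{\theta s(\theta)}\varepsilon\Bigr)^{d-1}\Bigr].$$

Finally we count noisy evaluations, using medians of means [13]. To obtain an $\omega$-estimate with $\omega\le1$, take an odd number $m$ of blocks of $\lceil16d\sigma^2/\omega^2\rceil$ evaluations at the same point. By Chebyshev's inequality, each block mean has error greater than $\omega/(2\sqrt d)$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, a majority of the blocks are within this error, except with probability $e^{-m/8}$. The coordinatewise median then has error at most $\omega/2$. We round the resulting estimate to a rational vector within $\omega/2$, so that all later choices are measurable.

Put $\ell=\log(1/\varepsilon)$. If all estimates are accurate, their number is bounded in advance by a power of $1/\varepsilon$. We stop with an arbitrary output if a step exceeds its bound or cannot be carried out. With $m=O(\ell)$, a union bound shows that all estimates are accurate with probability at least $3/4$. Each $\omega$-estimate costs $O(\omega^{-2}\ell)$ evaluations. The three steps therefore cost $O(\tau^{-2}\ell^5)$, $O(\tau^{-2}\ell^2)$ and $O(|X|\varepsilon^{-2}\ell)$, which proves the theorem. □

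To compare the two theorems, for $1\le r\le2$ put
$$\kappa(r)=2+\frac{2(d-1)}{2+(d-1)r},\qquad\theta_r=\varepsilon^{(d-1)/(2+(d-1)r)}.$$
Then $\theta_r\to0$ and $\varepsilon/\theta_r\to0$ as $\varepsilon\to0$, and
$$\theta_r^{-2}=(\theta_r^{\,r}/\varepsilon)^{d-1}=\varepsilon^{2-\kappa(r)}.\tag{9}$$
Note that $\kappa(2)=3-1/d$ and $\kappa(1)=4d/(d+1)$.

**Corollary 3.7** *For every convex body $C\subset\mathbb R^d$, $d\ge2$, and small $\varepsilon$,*
$$c\,\varepsilon^{-3+1/d}\le n_C(\varepsilon)\le K\varepsilon^{-4d/(d+1)}\log^5(1/\varepsilon).$$

*Proof* For the upper bound, use Theorem 3.6 with $\theta=\theta_1$ and $s(\theta)\le D$.

For the lower bound, let $\theta=\theta_2$ and $w=12\varepsilon/\theta$. Fix a ball inside $C$, and choose at least $cw^{1-d}$ points on its sphere with mutual distances at least $w$. Move them radially outward to $\partial C$. Their distances do not decrease, because the projection onto the ball is nonexpansive. Choose a unit normal at each of them.

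The unit sphere is covered by at most $K\theta^{1-d}$ balls of radius $\theta$ centered on it. One of these balls contains the normals of at least
$$c(\theta/w)^{d-1}\ge c'(\theta^2/\varepsilon)^{d-1}$$
of the points. Now apply Theorem 3.2 and (9). □

## 4 Application to particular domains

We write $n_C(\varepsilon)\approx f(\varepsilon)$ if, for small $\varepsilon$,
$$cf(\varepsilon)\le n_C(\varepsilon)\le Kf(\varepsilon)\log^5(1/\varepsilon).$$
The body $C$ is *strongly convex* if there is $\gamma>0$ such that $\langle\nu,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in C$ and all unit normals $\nu$ at $x$. Balls and ellipsoids are examples. It *has a facet* if some supporting hyperplane meets it in a set of dimension $d-1$.

**Theorem 4.1** *Let $C\subset\mathbb R^d$, $d\ge2$, be a convex body.*

(i) *If $C$ is strongly convex, then $n_C(\varepsilon)\approx\varepsilon^{-3+1/d}$.*

(ii) *If $C$ has a facet, then $n_C(\varepsilon)\approx\varepsilon^{-4d/(d+1)}$.*

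(iii) *If $C=\{x:\|x\|_q\le1\}$ with $2\le q<\infty$, then $n_C(\varepsilon)\approx\varepsilon^{-\kappa(r)}$ with $r=q/(q-1)$.*

*In particular, every exponent in $[3-1/d,\,4d/(d+1)]$ occurs.*

In (iii) the $\ell_q$ norm only defines the domain. Mappings and residuals are still measured in the Euclidean norm.

*Proof* (i) Here $s(\theta)\le\theta/\gamma$. Theorem 3.6 with $\theta=\theta_2$ gives the upper bound, and Corollary 3.7 gives the lower bound.

(ii) The upper bound is in Corollary 3.7. Let $\theta=\theta_1$. The facet contains at least $c(\theta/\varepsilon)^{d-1}$ points with mutual distances at least $12\varepsilon/\theta$, and they share a unit normal. Apply Theorem 3.2 and (9).

(iii) For $x,y\in C$, Clarkson's inequality [7] gives
$$\Bigl\|\frac{x+y}2\Bigr\|_q^q+\Bigl\|\frac{x-y}2\Bigr\|_q^q\le1.$$
So $\|(x+y)/2\|_q\le1-c\|x-y\|^q$. A unit normal $\nu$ at $x$ has $\|\nu\|_q\le1$, and hence $(x+y)/2+c\|x-y\|^q\nu\in C$. Testing $\nu$ against this point gives $\langle\nu,x-y\rangle\ge2c\|x-y\|^q$. Thus $s(\theta)\le K\theta^{1/(q-1)}=K\theta^{r-1}$, and Theorem 3.6 with $\theta=\theta_r$ gives the upper bound.

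For the lower bound, keep $\theta=\theta_r$. For small $y\in\mathbb R^{d-1}$, put $h=(1-\|y\|_q^q)^{1/q}$. The boundary point $(y,h)$ has the normal
$$\bigl(\operatorname{sgn}(y_1)|y_1|^{q-1},\dots,\operatorname{sgn}(y_{d-1})|y_{d-1}|^{q-1},\,h^{q-1}\bigr).$$
After normalization, it is within $\theta$ of $e_d$ whenever $\|y\|\le c\theta^{r-1}$. This ball in $\mathbb R^{d-1}$ contains at least $c'(\theta^r/\varepsilon)^{d-1}$ points with mutual distances at least $12\varepsilon/\theta$. Apply Theorem 3.2 and (9). □

In the plane, the flatness function determines the complexity on every convex body.

**Theorem 4.2** *Let $C\subset\mathbb R^2$ be a convex body, and put $\vartheta(\varepsilon)=\sup\{\theta\in(0,1]:\theta^3s(\theta)\le\varepsilon\}$. Then*
$$n_C(\varepsilon)\approx\bigl(\varepsilon\,\vartheta(\varepsilon)\bigr)^{-2}.$$

*Proof* Since $s$ is nondecreasing and $0<s\le D$, we have $\vartheta(\varepsilon)\to0$ and $\vartheta(\varepsilon)\ge c\varepsilon^{1/3}$ for small $\varepsilon$. For $\theta=\vartheta(\varepsilon)/2$ we have $\theta s(\theta)/\varepsilon\le\theta^{-2}$, so Theorem 3.6 gives the upper bound.

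Now let $\theta=2\vartheta(\varepsilon)\le1/4$, so that $s(\theta)>\varepsilon/\theta^3$. Choose $x,y,\nu$ as in Definition 2.1 with $l=\|x-y\|>\varepsilon/\theta^3$. In suitable orthonormal coordinates,
$$x=(0,0),\qquad y=(l,0),\qquad\nu=(-\sin\varphi,\cos\varphi),$$
where $0\le\varphi<\pi/2$ and $\sin\varphi\le\theta$. The function $h(u)=\max\{v:(u,v)\in C\}$ is concave, and $0\le h(u)\le u\tan\varphi$ on $[0,l]$. For $0<u\le l/2$, any supergradient $m$ of $h$ at $u$ satisfies
$$-\tan\varphi\le\frac{h(l)-h(u)}{l-u}\le m\le\frac{h(u)-h(0)}u\le\tan\varphi.$$
So $(u,h(u))$ has a unit normal within $2\theta$ of $(0,1)$. Letting $u$ run through the multiples of $6\varepsilon/\theta$ in $(0,l/2]$ gives at least $\lfloor\theta^{-2}/12\rfloor$ points. Theorem 3.2, with $2\theta$ in place of $\theta$, completes the proof. □

## 5 Examples

*Example 5.1* The feasible set in the Nash–Cournot experiment of [6] is the box $[-5,5]^d$. It has facets, so its exponent is the largest possible in its dimension. This concerns the worst case over all admissible mappings on the box, rather than the particular mappings of that experiment. Table 1 compares three domains.

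**Table 1** The exponent of $1/\varepsilon$ in $n_C(\varepsilon)$, from Theorem 4.1

| $d$ | Euclidean ball | $\ell_4$ ball | Box |
|---|---|---|---|
| 2 | 5/2 | 13/5 | 8/3 |
| 3 | 8/3 | 20/7 | 3 |
| 5 | 14/5 | 34/11 | 10/3 |
| 10 | 29/10 | 23/7 | 40/11 |

We turn to infinite dimension. The upper bounds below use only standard projected iterations, without inertia.

**Corollary 5.2** *Let $H$ be separable and infinite-dimensional, and let $C\subset H$ be bounded, closed and convex with nonempty interior. As $\varepsilon\to0$,*
$$\varepsilon^{-3+o(1)}\le n_C(\varepsilon)\le K\varepsilon^{-4}.$$
*Moreover, $n_C(\varepsilon)=\varepsilon^{-3+o(1)}$ for $C=B$, and $n_C(\varepsilon)=\varepsilon^{-4+o(1)}$ for the half-ball $C=\{x\in B:\langle x,e\rangle\le0\}$, where $\|e\|=1$.*

*Proof* Let $E$ be a subspace of finite dimension $d\ge2$. Since $C$ is weakly compact and has interior, $P_EC$ is a convex body in $E$. Given a nonexpansive $T':P_EC\to E$ with a fixed point, put
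$$Tx=T'P_Ex+x-P_Ex.$$
Then $T$ is nonexpansive on $C$ and has a fixed point. Its residual at $x$ equals that of $T'$ at $P_Ex$, and one noisy evaluation of $T'$ provides one of $T$. Hence $n_C\ge n_{P_EC}$. Since $d$ is arbitrary, Corollary 3.7 gives the general lower bound. For the half-ball, choose $E\ni e$ and use Theorem 4.1(ii).

For the upper bounds, let $0\le\lambda\le1$, and suppose that $G=F+\lambda I$ has a zero $y\in C$. Inequality (3) for $T/(1+\lambda)$ and the monotonicity of $F$ give
$$\|Gx\|^2\le4\langle Gx,x-y\rangle,\qquad\langle Gx,x-y\rangle\ge\lambda\|x-y\|^2.$$
Put $\alpha=\varepsilon^2/(64(D^2+2\sigma^2))$, which is at most $1/4$ for small $\varepsilon$. From any $x_0\in C$, iterate
$$x_{j+1}=P_C\bigl(x_j-\alpha(Gx_j-\zeta_j)\bigr).$$
With $b_j=\mathbb E\|x_j-y\|^2$ and $a_j=\mathbb E\langle Gx_j,x_j-y\rangle$, we obtain
$$b_{j+1}\le b_j-2\alpha a_j+4\alpha^2a_j+\alpha^2\sigma^2\le b_j-\alpha a_j+\alpha^2\sigma^2.\tag{10}$$
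If $z$ is drawn uniformly from $x_m,\dots,x_{2m-1}$, summing (10) gives
$$\mathbb E\|Gz\|^2\le4\Bigl(\frac{b_m}{\alpha m}+\alpha\sigma^2\Bigr).\tag{11}$$

For general $C$, take $\lambda=0$, $y=p$ and $m=\lceil\alpha^{-2}\rceil$. The right side of (11) is at most $\varepsilon^2/16$, and Markov's inequality gives $n_C(\varepsilon)\le K\varepsilon^{-4}$.

For $C=B$, take $\lambda=\varepsilon/2$, and let $y$ be the fixed point of the contraction $x\mapsto P_C(Tx/(1+\lambda))$. If $\|Ty\|>1+\lambda$, then $y=P_CTy\neq Ty$, contrary to Lemma 2.2. Hence $Gy=0$. Since $a_j\ge\lambda b_j$, inequality (10) gives
$$b_m\le D^2e^{-\alpha\lambda m}+\alpha\sigma^2/\lambda.$$
For $m=\lceil(\alpha\lambda)^{-1}\log(1/\alpha)\rceil$, the right side of (11) is at most $4\alpha(D^2+2\sigma^2)=\varepsilon^2/16$. So, with probability at least $3/4$, $\|Fz\|\le\|Gz\|+\lambda\le\varepsilon$. This uses $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations. □

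## 6 Conclusion

Under Assumption 3.1, the reduction from $T$ to $P_CT$ used in [6, 11] preserves the fixed points but not the cost of approximating them. On every convex body of dimension $d\ge2$, no method for problem (1), inertial or otherwise, reaches the exponent $2$ that is available for self-mappings. The possible exponents are exactly those between $3-1/d$ and $4d/(d+1)$. We have not determined the logarithmic factors or the dependence of the constants on $d$. For $d\ge3$, we also leave open the exact exponent of bodies not covered by Theorem 4.1.
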